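\documentclass[reprint,onecolumn,aip,jcp]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\pot}{\mathcal{U}}
\newcommand{\pmf}{\mathcal{A}}
\newcommand{\cls}{\mathcal{C}}
\newcommand{\VAR}{V_{\mathrm{AR}}}
\newcommand{\Top}{\mathrm{Top}_\nu}

\begin{document}

\title{Limits of variance reduction in expanded ensemble simulations: optimal biasing and points in convex position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Expanded ensemble simulations estimate thermodynamic expectations over a finite set $\varLambda$ of external parameter values. Ath\`enes and Terrier showed that conditioning, or adiabatic reweighting, improves on the usual estimators when the samples are independent. We determine how much can still be gained once the biasing potential has also been optimized. We assume independent samples and a potential that is affine in the parameter. A method is judged by its large-sample mean squared error for the least favorable bounded observable, averaged over $\varLambda$ with prescribed weights. With one external parameter, optimally biased adiabatic reweighting is within a factor $(4+3\sqrt2)/8\approx1.03$ of every method that evaluates the observable equally often, and this constant is sharp. With several parameters, the worst factor over systems and weights is governed by the largest number $\nu$ of points of $\varLambda$ in convex position. It is at least $(1+\sqrt\nu)^2/(4\sqrt\nu)$ and at most $2/\sqrt\pi$ times this value. On a cubic grid of $K$ points in fixed dimension $d$, it is of order $K^{(d-1)/(2d+2)}$. The lower bounds come from explicit systems with coexisting phases.
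\end{abstract}

\maketitle

\section{Introduction}

A molecular simulation is often asked to deliver equilibrium averages under many thermodynamic conditions at once, for instance over a range of temperatures, pressures or restraint centers. The method of expanded ensembles,~\cite{lyubartsev} of which simulated tempering~\cite{marinari,geyer} is an instance, does so in a single run. The external parameter $\lambda$ is sampled within a finite set $\varLambda$ together with the configuration, and a biasing potential $a(\lambda)$ sets the time spent at each value. Two choices then determine the accuracy: the estimator and the biasing potential.

The first choice was examined by Ath\`enes and Terrier.~\cite{athenes} For independent samples, they showed that conditioning on the configurations lowers the asymptotic variance of the binning, standard reweighting and self-consistent reweighting estimators. In each case it produces the \emph{adiabatic reweighting} (AR) estimator,~\cite{cao} which also appears under the name of Rao--Blackwellization.~\cite{carlson,tan} They kept the biasing potential fixed, and proposed its optimization for a given set of parameter values as the next problem.

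The second choice is most often made by flattening the histogram of $\lambda$, a rule that Martinsson \emph{et al.}~\cite{martinsson} analyzed for large systems. Other rules use a Riemannian metric on the parameter space.~\cite{lindahl,predescu} Since the configurations follow a mixture of canonical distributions, the choice may be viewed as a problem of importance sampling for a family of distributions.~\cite{madras} The variance is convex in the mixture weights,~\cite{he} so the best bias can be sought numerically. This does not tell us how good the best bias is. Multicanonical sampling~\cite{berg} and the $1/k$ ensemble~\cite{hesselbo} use densities that are not mixtures of this kind, and they might do much better.

The closest work to ours is that of Beh and Morio.~\cite{beh} They characterize the optimal importance sampling density for several expectations, observe that it is generally not a mixture, and compare it with mixtures for probabilities of events. A related question arises in universal coding. There, mixtures of an exponential family approach the optimal density as the data grow longer,~\cite{takeuchi} whereas an exact representation may require negative weights.~\cite{barron} For a fixed system and $K$ parameter values, an elementary argument bounds the loss of the best mixture by about $\sqrt K/4$ (Sec.~\ref{sec:loss}). We know of no earlier bound that is both valid for every system and independent of $K$.

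We herein determine this loss in the setting of Ref.~\citenum{athenes}, with independent samples and linear or harmonic coupling. The criterion is the large-sample error for the least favorable bounded observable, averaged over $\varLambda$ with prescribed weights. The competitor is any method that evaluates the observable the same number of times. For one external parameter, the worst-case loss of optimally biased AR is exactly
\[
\frac{4+3\sqrt2}{8}=1.0303\ldots ,
\]
whatever the number and the spacing of the parameter values. No assumption is made on the density of states. For several parameters, no universal constant exists. We determine the worst-case loss for every set $\varLambda$, to within $13\%$, from the size of its largest subset in convex position.

Section~\ref{sec:setting} defines the error criterion and the benchmark. The two main theorems are stated in Sec.~\ref{sec:main}, where their upper bounds are derived. Section~\ref{sec:examples} builds the systems that give the lower bounds, and treats regular grids and flat histograms. The appendices contain the proof of the benchmark and two geometric lemmas.

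\section{Worst-case errors in expanded ensemble}
\label{sec:setting}

\subsection{Preliminary definitions}

Let $\varLambda$ be a set of $K\ge2$ points of $\R^d$, and let the configuration space $\Q$ be a measurable subset of a Euclidean space. By a \emph{system} we mean an extended potential
\begin{equation}\label{eq:affine}
\pot(\lambda,q)=\pot_0(q)-\lambda\cdot X(q)+b(\lambda),
\end{equation}
where $\pot_0:\Q\to\R$ and $X:\Q\to\R^d$ are measurable and the partition functions
\[
Z_\lambda=\int_\Q e^{\lambda\cdot X(q)-\pot_0(q)}\,dq,\qquad\lambda\in\varLambda,
\]
are finite and positive. Both coupling protocols of Ref.~\citenum{athenes} have this form. For the linear coupling $(1-\lambda)\pot_0+\lambda\pot_1$, we take $X=\pot_0-\pot_1$. For the harmonic coupling to a reaction coordinate $\xi$, expanding the square gives $X$ proportional to $\xi$.

The conditional density of $q$ given $\lambda$ is $\pi_\lambda=Z_\lambda^{-1}e^{\lambda\cdot X-\pot_0}$. Up to a constant, the free energy is $\pmf(\lambda)=b(\lambda)-\ln Z_\lambda$. With biasing potential $a$, the configurations have the marginal density
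\begin{equation}\label{eq:mixture}
p_a(q)=\sum_{\lambda\in\varLambda}p^\varLambda_a(\lambda)\,\pi_\lambda(q),
\qquad p^\varLambda_a(\lambda)\propto e^{a(\lambda)-\pmf(\lambda)} .
\end{equation}
As $a$ varies, $p_a$ runs over all mixtures of the $\pi_\lambda$ with positive weights.

\subsection{Estimating conditional expectations}

We wish to estimate $\theta_\lambda=\int\obs\,\pi_\lambda\,dq$ for $\lambda\in\varLambda$. Given independent configurations $q_1,\dots,q_M$ drawn from a positive density $p$, the reweighting estimator is
\begin{equation}\label{eq:estimator}
\widehat\theta_\lambda=
\frac{\sum_{m=1}^M\obs(q_m)\,\pi_\lambda(q_m)/p(q_m)}{\sum_{m=1}^M\pi_\lambda(q_m)/p(q_m)} .
\end{equation}
For $p=p_a$ this is the AR estimator, because the conditional probability of $\lambda$ given $q$ equals $p_a^\varLambda(\lambda)\pi_\lambda(q)/p_a(q)$. Its asymptotic variance is $\int(\obs-\theta_\lambda)^2\pi_\lambda^2/p\,dq$.

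One trajectory usually serves for many observables, so we ask for a guarantee over the class
\[
\cls=\bigl\{\obs\text{ measurable}:\ |\obs(q)-\theta_\lambda|\le1\text{ for all }q\in\Q,\ \lambda\in\varLambda\bigr\}.
\]
We also fix a probability vector $w$ on $\varLambda$, which expresses the importance of each parameter value. The \emph{risk} of a method is
\begin{equation}\label{eq:risk}
R=\sup_{\obs\in\cls}\ \sum_{\lambda\in\varLambda}w_\lambda\,\e\bigl[(\widehat\theta_\lambda-\theta_\lambda)^2\bigr].
\end{equation}
We introduce the quantities
\begin{equation}\label{eq:V}
\chi_\lambda(p)=\int\frac{\pi_\lambda^2}{p},\qquad
G=\Bigl(\sum_\lambda w_\lambda\pi_\lambda^2\Bigr)^{1/2},\qquad
V(p)=\sum_\lambda w_\lambda\chi_\lambda(p)=\int\frac{G^2}{p}.
\end{equation}
The ratio $M/\chi_\lambda(p)$ is the usual effective sample size at $\lambda$.~\cite{kong} By the Cauchy--Schwarz inequality, $V(p)$ is minimal for $p\propto G$, a classical fact,~\cite{beh} and the minimum is
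\begin{equation}\label{eq:Vstar}
V_\star=\Bigl(\int G\Bigr)^2 .
\end{equation}

This benchmark applies well beyond importance sampling. We call \emph{method with budget $M$} any procedure that evaluates $\obs$ at $M$ configurations and then returns estimates $\widehat\theta_\lambda$. It may know $\pot$ exactly and use random numbers, and it may choose each configuration in the light of the values already seen. This covers correlated, stratified and adaptive sampling, followed by any post-processing.

\begin{theorem}\label{thm:floor}
Fix a system and weights $w$, and let $M\to\infty$.
\begin{itemize}
\item[(i)] If $\pi_\lambda/p$ is bounded whenever $w_\lambda>0$, the risk of estimator~\eqref{eq:estimator} satisfies $MR\to V(p)$. This applies to every $p_a$ and to $p\propto G$.
\item[(ii)] The infimum $R_M^\star$ of the risk over all methods with budget $M$ satisfies $MR^\star_M\to V_\star$.
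\end{itemize}
\end{theorem}

The proof, given in Appendix~\ref{app:floor}, uses standard tools. Part (ii) is an analogue for several integrals of known minimax results on Monte Carlo integration.~\cite{mathe}

\subsection{Loss factor}
\label{sec:loss}

The best that biasing can achieve with the AR estimator is $\VAR=\inf_aV(p_a)$. We define the \emph{loss factor} of $\varLambda$ by
\begin{equation}\label{eq:rho}
\rho(\varLambda)=\sup\frac{\VAR}{V_\star},
\end{equation}
where the supremum is over all systems and all weights $w$. By Theorem~\ref{thm:floor}, it is the largest factor in asymptotic risk that any method can gain over optimally biased AR.

Upper bounds on $\rho$ follow from an approximation problem in which the density of states plays no part. For $x\in\R^d$, set
\begin{equation}\label{eq:fg}
f_\lambda(x)=\frac{\sqrt{w_\lambda}}{Z_\lambda}\,e^{\lambda\cdot x},\qquad
g(x)=\Bigl(\sum_\lambda f_\lambda(x)^2\Bigr)^{1/2},
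\end{equation}
so that $G=e^{-\pot_0}\,g\circ X$. Whenever the $f_\lambda$ are used, $\lambda$ ranges over the values with $w_\lambda>0$. We write
\[
\phi(r)=\frac{(1+r)^2}{4r}=\frac14\Bigl(r+2+\frac1r\Bigr),\qquad r\ge1 .
\]

\begin{lemma}\label{lem:kantorovich}
Suppose that there are coefficients $c_\lambda\ge0$ such that
\begin{equation}\label{eq:sandwich}
g(x)\le\sum_\lambda c_\lambda f_\lambda(x)\le r\,g(x)\qquad\text{for all }x\in\R^d .
\end{equation}
Then $\VAR\le\phi(r)V_\star$.
\end{lemma}

\begin{proof}
This is the Kantorovich inequality. Let $L=\sum_\lambda c_\lambda\sqrt{w_\lambda}\,\pi_\lambda$ and $p=L/\int L$. The ratio $t=L/G$ lies in $[1,r]$, hence $t+r/t\le1+r$. Denoting by $\langle\cdot\rangle$ the average for the density $G/\int G$, we get
\[
\frac{V(p)}{V_\star}=\langle t\rangle\langle1/t\rangle
\le\frac{\bigl(\langle t\rangle+r\langle1/t\rangle\bigr)^2}{4r}\le\phi(r).
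\]
The mixture $p$ may have zero weights. However, $(1-\varepsilon)p+\varepsilon K^{-1}\sum_{\lambda\in\varLambda}\pi_\lambda$ has the form~\eqref{eq:mixture}, and its value of $V$ is at most $V(p)/(1-\varepsilon)$. We let $\varepsilon\to0$.
\end{proof}

When all its entries are finite, the corresponding biasing potential is
\begin{equation}\label{eq:bias}
a(\lambda)=\pmf(\lambda)+\ln\bigl(c_\lambda\sqrt{w_\lambda}\bigr).
\end{equation}
Condition~\eqref{eq:sandwich} involves the system only through the ratios of the $Z_\lambda$. The bias can therefore be derived from the free energies alone. The choice $c_\lambda=1$ satisfies~\eqref{eq:sandwich} with $r=\sqrt K$, which gives the elementary bound
\begin{equation}\label{eq:elementary}
\rho(\varLambda)\le\phi(\sqrt K).
\end{equation}
For uniform $w$, this choice is the flat-histogram bias.

\section{Optimal biasing and variance reduction}
\label{sec:main}

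\subsection{One external parameter}

\begin{theorem}\label{thm:one}
For every finite set $\varLambda\subset\R$ with at least two points,
\[
\rho(\varLambda)=\phi(\sqrt2)=\frac{4+3\sqrt2}{8}.
\]
\end{theorem}

The lower bound is proved in Sec.~\ref{sec:coexistence}. For the upper bound, we construct coefficients satisfying~\eqref{eq:sandwich} with $r=\sqrt2$. The construction imitates the equilibrium charge of a conductor, whose potential is constant on the support of the charge. The difficulty is to control the potential between the charges.

We use Descartes' rule of signs for exponential sums.~\cite{polya} It states that a nonzero sum $\sum_j\gamma_je^{\lambda_jt}$ with $\lambda_1<\lambda_2<\cdots$ has at most as many real zeros, counted with multiplicity, as the sequence $(\gamma_j)$ has sign changes.

\begin{proof}[Proof of the upper bound]
If $w$ is supported on one point, we take $c_\lambda=1$. Otherwise the vectors
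\[
u(x)=\bigl(f_\lambda(x)/g(x)\bigr)_\lambda,\qquad x\in\R,
\]
are distinct unit vectors with positive entries. Put $k(x,y)=u(x)\cdot u(y)>0$.

\emph{Construction.} Fix $N>0$, and let $z\neq0$ be the point of least Euclidean norm in the convex hull of $u([-N,N])$. It is a finite convex combination, with positive coefficients, of vectors $u(y_j)$. Minimality gives $z\cdot u(x)\ge\|z\|^2$ on $[-N,N]$. Averaging this inequality over the $y_j$ shows that it is an equality at each of them. We set $c=z/\|z\|^2$ and
\[
P(x)=c\cdot u(x)=\sum_\lambda c_\lambda f_\lambda(x)/g(x).
\]
Then $P\ge1$ on $[-N,N]$, $P(y_j)=1$, and $c$ is a positive combination of the $u(y_j)$. We show that $P\le\sqrt2$ on $\R$.

\emph{Beyond the charges.} The function $\psi=\ln g$ is convex, and
\[
\ln k(x,y)=2\psi\bigl(\tfrac{x+y}2\bigr)-\psi(x)-\psi(y).
\]
The derivative in $x$ is $\psi'(\frac{x+y}2)-\psi'(x)$, so $k(x,y)$ does not increase as $x$ moves away from $y$. Hence $P\le1$ to the right of the largest $y_j$ and to the left of the smallest one.

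\emph{Between the charges.} Let $y<x<y'$, where $y$ and $y'$ are consecutive among the $y_j$. We project $u(x)$ on the plane spanned by $u(y)$ and $u(y')$:
\begin{equation}\label{eq:projection}
u(x)=\alpha\,u(y)+\beta\,u(y')+v,\qquad v\cdot u(y)=v\cdot u(y')=0 .
\end{equation}
We claim that $v\cdot u(t)\le0$ for every $t\notin(y,y')$. We may assume $v\ne0$. The entries of $v$ satisfy
\[
\frac{v_\lambda}{u_\lambda(x)}
=1-\alpha\,\frac{g(x)}{g(y)}\,e^{\lambda(y-x)}-\beta\,\frac{g(x)}{g(y')}\,e^{\lambda(y'-x)} .
\]
As a function of $\lambda$, the right-hand side is an exponential sum with at most three terms. It has at most two real zeros, so the sequence $(v_\lambda)$ changes sign at most twice. By Descartes' rule,
\[
D(t)=g(t)\,v\cdot u(t)=\sum_\lambda v_\lambda f_\lambda(t)
\]
then has at most two real zeros, counted with multiplicity. It vanishes at $y$ and $y'$, so these zeros are simple and there are no others. Since $D(x)=g(x)\|v\|^2>0$, the function $D$ is negative outside $[y,y']$. This proves the claim.

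No $y_j$ lies in $(y,y')$, hence $c\cdot v\le0$. Taking the scalar product of~\eqref{eq:projection} with $c$ gives $P(x)\le\alpha+\beta$. Taking it with $u(y)+u(y')$ gives
\[
\alpha+\beta=\frac{u(x)\cdot\bigl(u(y)+u(y')\bigr)}{1+k(y,y')}
\le\frac{\|u(y)+u(y')\|}{1+k(y,y')}
=\sqrt{\frac{2}{1+k(y,y')}}\le\sqrt2 .
\]

\emph{Conclusion.} The bound $c_\lambda u_\lambda(0)\le\sqrt2$ holds for every $N$. A limit point of $c$ as $N\to\infty$ therefore exists, and it satisfies~\eqref{eq:sandwich} with $r=\sqrt2$. Lemma~\ref{lem:kantorovich} completes the proof.
\end{proof}

The bias is thus obtained from the point of a convex set that is nearest to the origin. Neither a pilot estimate of the variances nor the density of states is needed.

\subsection{Several external parameters}

A finite set is in \emph{convex position} if each of its points is a vertex of its convex hull. Let $\nu=\nu(\varLambda)$ be the largest cardinality of a subset of $\varLambda$ in convex position. We have $\nu=2$ on a line and $\nu=K$ on a circle.

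\begin{theorem}\label{thm:several}
For every $d\ge1$ and every set $\varLambda$ of $K\ge2$ points of $\R^d$,
\begin{equation}\label{eq:several}
\phi(\sqrt\nu)\ \le\ \rho(\varLambda)\ \le\ \phi\Bigl(\min\bigl\{\sqrt K,\,2\sqrt{\nu/\pi}\bigr\}\Bigr)\ \le\ \frac2{\sqrt\pi}\,\phi(\sqrt\nu).
\end{equation}
In particular, $\rho(\varLambda)=\phi(\sqrt K)$ when $\varLambda$ is in convex position.
\end{theorem}

The first inequality is proved in Sec.~\ref{sec:coexistence}. The last one holds because $\phi$ is increasing and $\phi(tr)\le t\phi(r)$ for $t\ge1$. In view of~\eqref{eq:elementary}, it remains to establish~\eqref{eq:sandwich} with $r=2\sqrt{\nu/\pi}$.

The rule of signs is no longer available. We first approximate a maximum of exponentials, and then write $g$ as an average of random maxima. Let $\Top(t)$ denote the sum of the $\nu$ largest entries of a nonnegative vector $t$, or of all its entries if there are fewer than $\nu$.

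\begin{lemma}\label{lem:max}
Let $\emptyset\ne S\subset\varLambda$, and let $h_\lambda(x)=s_\lambda e^{\lambda\cdot x}$ with $s_\lambda>0$ for $\lambda\in S$. There is $c\in[0,1]^S$ such that
\begin{equation}\label{eq:max}
\max_{\lambda\in S}h_\lambda(x)\le\sum_{\lambda\in S}c_\lambda h_\lambda(x)\le\Top\bigl(h(x)\bigr)\qquad\text{for all }x\in\R^d .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:max}. The plain sum of the $h_\lambda$ may exceed their maximum by a factor equal to the number of terms.~\cite{calafiore} In one variable, approximation within constant factors by positive sums goes back to Erd\H{o}s and K\H{o}v\'ari.~\cite{erdos} What we need from~\eqref{eq:max} is that only $\nu$ terms are counted, each at its actual size.

\begin{proof}[Proof of the upper bound]
We use the max-stable representation of a Euclidean norm.~\cite{dehaan} Let $E_\lambda$ be independent exponential variables of mean one, and apply Lemma~\ref{lem:max} to $h_\lambda=f_\lambda/\sqrt{E_\lambda}$. The pairs $(E,c)$ satisfying~\eqref{eq:max} form a closed subset of $(0,\infty)^S\times[0,1]^S$ with nonempty compact sections, where $S$ is the support of $w$. Hence $c=c(E)$ can be chosen measurable. Define
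\[
\bar c_\lambda=\frac1{\sqrt\pi}\,\e\bigl[c_\lambda(E)\,E_\lambda^{-1/2}\bigr].
\]
These numbers lie in $[0,1]$, because $\e[E_\lambda^{-1/2}]=\Gamma(1/2)=\sqrt\pi$.

Fix $x$. The variable $h_\lambda(x)^{-2}=E_\lambda/f_\lambda(x)^2$ may be realized as the first point of a Poisson process of rate $f_\lambda(x)^2$, the processes being independent. Their superposition $T_1<T_2<\cdots$ is a Poisson process of rate $g(x)^2$. The largest $h_\lambda(x)$ equals $T_1^{-1/2}$, and the $j$th largest is at most $T_j^{-1/2}$. Moreover,
\[
\e\bigl[T_j^{-1/2}\bigr]=g(x)\,\frac{\Gamma(j-1/2)}{\Gamma(j)},\qquad
\sum_{j=1}^\nu\frac{\Gamma(j-1/2)}{\Gamma(j)}=\frac{2\,\Gamma(\nu+1/2)}{\Gamma(\nu)}\le2\sqrt\nu .
\]
The value of the sum follows by induction, and the inequality from $\Gamma(\nu+1/2)^2\le\Gamma(\nu)\Gamma(\nu+1)$. Taking expectations in~\eqref{eq:max} and dividing by $\sqrt\pi$, we obtain
\[
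g(x)\le\sum_\lambda\bar c_\lambda f_\lambda(x)\le2\sqrt{\nu/\pi}\;g(x).
\]
Lemma~\ref{lem:kantorovich} gives the result.
\end{proof}

\subsection{Largest error and free energies}

The upper bounds extend to two other criteria.

\emph{Largest error over $\varLambda$.} One may prefer to control $\max_\lambda\chi_\lambda(p_a)$, which involves no weights. Consider the compact convex set of mixtures whose coefficients are all at least $\varepsilon/K$. On this set, $\sum_\lambda w_\lambda\chi_\lambda(p)$ is continuous and convex in the coefficients, and it is linear in $w$. By the minimax theorem, there is a $w$ for which its minimum equals the minimum of $\max_\lambda\chi_\lambda(p)$. As in the proof of Lemma~\ref{lem:kantorovich}, this minimum is at most $\VAR(w)/(1-\varepsilon)$. Letting $\varepsilon\to0$ yields
\begin{equation}\label{eq:minimax}
\inf_a\max_{\lambda\in\varLambda}\chi_\lambda(p_a)\le\rho(\varLambda)\,\sup_wV_\star(w).
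\end{equation}
The largest mean squared error of any method is at least each of its weighted averages. By Theorem~\ref{thm:floor}, no method gains more than a factor $\rho(\varLambda)$ for this criterion either.

\emph{Free energy differences.} Reweighting estimates $Z_\lambda/Z_{\lambda'}$ by a ratio of mean weights. By the delta method, the resulting estimate of $\pmf(\lambda)-\pmf(\lambda')$ has asymptotic variance $\int(\pi_\lambda-\pi_{\lambda'})^2/p$. With $\bar\pi=\sum_\lambda w_\lambda\pi_\lambda$, the average over pairs is
\[
F(p)=\frac12\sum_{\lambda,\lambda'}w_\lambda w_{\lambda'}\int\frac{(\pi_\lambda-\pi_{\lambda'})^2}{p}
=\int\frac{G^2-\bar\pi^2}{p}\le V(p)-1 .
\]
Let $F_\star$ be the infimum of $F$ over all positive densities. The Cauchy--Schwarz inequality and the bound $(G^2-\bar\pi^2)^{1/2}\ge G-\bar\pi$ give $\sqrt{F_\star}\ge\sqrt{V_\star}-1$. Therefore
\begin{equation}\label{eq:free}
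\inf_aF(p_a)\le\rho(\varLambda)\bigl(1+\sqrt{F_\star}\bigr)^2-1 .
\end{equation}
When $F_\star$ is large, a change of sampling density can thus gain little more than a factor $\rho(\varLambda)$. This comparison concerns reweighting from other densities, not arbitrary methods.

\section{Assessment on systems with coexisting phases}
\label{sec:examples}

\subsection{A system that no biasing potential samples optimally}
\label{sec:coexistence}

We now prove that $\rho(\varLambda)\ge\phi(\sqrt\nu)$. This completes the proofs of Theorems~\ref{thm:one} and~\ref{thm:several}.

Let $\lambda_1,\dots,\lambda_\nu\in\varLambda$ be in convex position, and let $w$ be uniform on these points. For each $i$, the vectors $n$ such that $n\cdot(\lambda_j-\lambda_i)<0$ for all $j\ne i$ form a nonempty open set. In this set we choose $n_i$ so that
\[
t_i(\lambda)=n_i\cdot(\lambda-\lambda_i)
\]
vanishes at no point of $\varLambda$ other than $\lambda_i$. We put
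\[
\beta=\frac1{1+\sqrt\nu},\qquad\alpha=1-\beta=\sqrt\nu\,\beta .
\]
The configuration space is the disjoint union of $2\nu+1$ sets of unit volume, called phases, on each of which $X$ and $\pot_0$ are constant. Their values depend on a large parameter $N$, which plays the role of the system size:
\[
\begin{array}{c|c|c|c}
\text{phase}&X&e^{-\pot_0}&\text{unnormalized weight at }\lambda\\ \hline
C&0&\alpha&\alpha\\
B_i&Nn_i&\beta\,e^{-Nn_i\cdot\lambda_i}&\beta\,e^{Nt_i(\lambda)}\\
D_i&2Nn_i&N^{-1}e^{-2Nn_i\cdot\lambda_i}&N^{-1}e^{2Nt_i(\lambda)}
\end{array}
\]

At $\lambda_j$, we have $t_j=0$ and $t_i<0$ for $i\ne j$. As $N\to\infty$, the mass of $\pi_{\lambda_j}$ therefore tends to $\alpha$ on $C$, to $\beta$ on $B_j$, and to zero elsewhere. In words, the common phase $C$ coexists with a different minority phase at each $\lambda_j$. It follows that
\begin{equation}\label{eq:exVstar}
\int G\ \longrightarrow\ \alpha+\nu\,\frac{\beta}{\sqrt\nu}=2\alpha,
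\qquad V_\star\ \longrightarrow\ \frac{4\nu}{(1+\sqrt\nu)^2}.
\end{equation}
The optimal density asymptotically puts half of its mass on the minority phases.

No biasing potential can do the same. Let $\lambda\in\varLambda$ differ from all the $\lambda_j$. If $t_i(\lambda)<0$, comparison with $C$ gives $\pi_\lambda(B_i)\le(\beta/\alpha)e^{Nt_i(\lambda)}$. If $t_i(\lambda)>0$, comparison with $D_i$ gives $\pi_\lambda(B_i)\le\beta Ne^{-Nt_i(\lambda)}$. Both bounds tend to zero. Every $\pi_\lambda$, and hence every mixture, thus gives the minority phases a total mass
\[
m=p_a(B_1\cup\dots\cup B_\nu)\le\beta+o(1),
\]
uniformly in $a$. Keeping only the contributions of $C$ and of the $B_j$ to $V$, we find
\[
V(p_a)\ge(1-o(1))\Bigl[\frac{\alpha^2}{p_a(C)}+\frac{\beta^2}{\nu}\sum_{j=1}^\nu\frac1{p_a(B_j)}\Bigr]
\ge(1-o(1))\Bigl[\frac{\alpha^2}{1-m}+\frac{\nu\beta^2}{m}\Bigr].
\]
The last bracket equals $\nu\beta^2/[m(1-m)]$. Since $\beta<1/2$, we have $m(1-m)\le\alpha\beta+o(1)$. Hence $\VAR\ge\nu\beta/\alpha-o(1)=\sqrt\nu-o(1)$. Together with~\eqref{eq:exVstar}, this gives
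\[
\liminf_{N\to\infty}\frac{\VAR}{V_\star}\ge\frac{(1+\sqrt\nu)^2}{4\sqrt\nu}=\phi(\sqrt\nu),
\]
as required. \qed

The other points of $\varLambda$ were arbitrary in this argument. For given targets in convex position, no finite set of auxiliary parameter values fixed in advance lowers the worst-case loss.

\subsection{Regular grids}

Let $\varLambda=\{1,\dots,n\}^d$ with $d\ge2$ fixed, so that $K=n^d$. We rely on two results on lattice polytopes. By Andrews' theorem,~\cite{andrews} a $d$-dimensional convex polytope of volume $v$ with integer vertices has $O(v^{(d-1)/(d+1)})$ vertices. By a theorem of B\'ar\'any and Larman,~\cite{barany} the convex hull of the integer points in a ball of large radius $r$ centered at the origin has of the order of $r^{d(d-1)/(d+1)}$ vertices.

A largest subset of the grid in convex position is $d$-dimensional, since otherwise a grid point outside its affine hull could be added. The first result therefore bounds $\nu$ from above. The second one, applied to a ball inside the grid, bounds it from below. Thus $\nu$ is of order $K^{(d-1)/(d+1)}$, and Theorem~\ref{thm:several} gives
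\begin{equation}\label{eq:grid}
\rho\bigl(\{1,\dots,n\}^d\bigr)\asymp K^{(d-1)/(2d+2)},
\end{equation}
with constants that depend only on $d$. The exponent is $1/6$ for two parameters and $1/4$ for three, compared with $1/2$ in the elementary bound~\eqref{eq:elementary}. The upper bound holds for all weights. The lower bound uses weights supported on a subset in convex position.

\subsection{Flat histograms}

Theorem~\ref{thm:one} does require optimizing the bias. Let $\varLambda=\{\lambda_1<\dots<\lambda_K\}\subset\R$, let $w$ be uniform, and put $n=\lfloor\sqrt K\rfloor$. Choose $s_i\in(\lambda_i,\lambda_{i+1})$ for $1\le i\le n$. Consider phases $i=0,\dots,n$ of unit volume, with
\[
X=Ni,\qquad\pot_0=N(s_1+\dots+s_i).
\]
The weight of phase $i$ at $\lambda$ is $\exp[N\sum_{l\le i}(\lambda-s_l)]$. As $N\to\infty$, $\pi_{\lambda_j}$ concentrates on phase $j-1$ for $j\le n$, and on phase $n$ for $j>n$. With the flat-histogram bias $a=\pmf$, each phase contributes one unit to $V$ in the limit. Hence
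\[
V(p_{\pmf})\ \longrightarrow\ n+1>\sqrt K,\qquad
V_\star\ \longrightarrow\ \Bigl(\frac n{\sqrt K}+\sqrt{1-\frac nK}\Bigr)^2\le4 .
\]
On the other hand, $V(p_\pmf)\le\phi(\sqrt K)V_\star$ for every system, by Sec.~\ref{sec:loss}. For one parameter and uniform weights, the worst-case loss of the flat histogram is therefore $\sqrt K/4+O(1)$.

\section{Summary and Conclusion}

We have compared adiabatic reweighting from independent samples with the best method that evaluates the observable equally often. For affine couplings and the least favorable bounded observable, the worst-case ratio of the large-sample errors is as follows.
\begin{itemize}
\item[(a)] With \emph{one parameter and a flat histogram}, it is $\sqrt K/4+O(1)$ for uniform weights.
\item[(b)] With \emph{one parameter and an optimal bias}, it is exactly $(4+3\sqrt2)/8$. The free energies suffice to construct biases that approach this guarantee.
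\item[(c)] With \emph{several parameters and an optimal bias}, it lies between $\phi(\sqrt\nu)$ and $(2/\sqrt\pi)\,\phi(\sqrt\nu)$, and it is unbounded on large grids.
\end{itemize}
For one parameter, the program of Ref.~\citenum{athenes}, conditioning followed by optimization of the bias, thus leaves about three percent to be gained under this criterion. For several parameters, densities outside the expanded ensemble family can do arbitrarily better.

The upper bounds do not account for time correlations, which can be severe at a first-order transition, nor for the cost of learning the free energies. They also leave room for methods tailored to a particular observable, such as the indicator of a rare event. Finally, we have proved $\rho(\varLambda)=\phi(\sqrt\nu)$ for sets on a line and for sets in convex position. Whether this equality holds for every $\varLambda$ remains open.

\appendix

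\section{Minimax error}
\label{app:floor}

We prove Theorem~\ref{thm:floor}. The vector measure $(\pi_\lambda\,dq)_{\lambda\in\varLambda}$ has no atoms, so its range is convex by Lyapunov's theorem.~\cite{rudin} Consequently, any measurable set can be split into any number of pieces that have equal masses under each $\pi_\lambda$.

\subsection*{Risk of the reweighting estimator}

Let $w_\lambda>0$ and $\obs\in\cls$. The error of~\eqref{eq:estimator} is a ratio $Y/W$ and has modulus at most one. Here $Y$ is the sample mean of $(\obs-\theta_\lambda)\pi_\lambda/p$, so that $\e[Y^2]\le\chi_\lambda(p)/M$. The denominator $W$ is the sample mean of the bounded variable $\pi_\lambda/p$, whose expectation is one. For $0<\varepsilon<1$,
\[
\e\bigl[(\widehat\theta_\lambda-\theta_\lambda)^2\bigr]\le\frac{\chi_\lambda(p)}{M(1-\varepsilon)^2}+\mathbb P(W<1-\varepsilon).
\]
The last term does not depend on $\obs$, and it is exponentially small in $M$ by Hoeffding's inequality. Hence $\limsup MR\le V(p)$.

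Conversely, split $\Q$ into two pieces of mass $1/2$ under every $\pi_\lambda$, and let $\obs=\pm1$ on them. Then $\obs\in\cls$, and $\sqrt M(\widehat\theta_\lambda-\theta_\lambda)$ converges in law to a centered normal variable of variance $\chi_\lambda(p)$. Fatou's lemma gives $\liminf MR\ge V(p)$. This proves (i). Taking $p\propto G$ also gives $\limsup MR^\star_M\le V_\star$.

\subsection*{Lower bound for arbitrary methods}

We draw the observable at random and use the argument of the van Trees inequality.~\cite{gill} Fix $\delta\in(0,1/2)$. The vector $(\sqrt{w_\lambda}\,\pi_\lambda(q))_\lambda$ has norm $G(q)$. Partition $\Q$ into sets $\Q_1,\dots,\Q_J$, on each of which the direction of this vector is within $\delta$ of a fixed unit vector. Then
\begin{equation}\label{eq:cells}
v_j=\bigl(\sqrt{w_\lambda}\,\pi_\lambda(\Q_j)\bigr)_\lambda
\qquad\text{satisfy}\qquad\sum_{j=1}^J\|v_j\|\ge(1-\delta)\sqrt{V_\star}.
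\end{equation}
The partition does not depend on $M$. Split each $\Q_j$ into $n$ pieces of equal mass under every $\pi_\lambda$.

Draw $m_1,\dots,m_J$ independently from the density $\varpi(m)=\delta^{-1}\cos^2(\pi m/2\delta)$ on $[-\delta,\delta]$, whose Fisher information is $\pi^2/\delta^2$. Given these values, assign to each piece of $\Q_j$ an independent sign $\pm1$ of mean $m_j$. Let $s(q)$ be the sign of the piece containing $q$, let $\bar s_j$ be the average sign in $\Q_j$, and put $\obs=s/(1+2\delta)$. Then
\[
(1+2\delta)\bigl(\sqrt{w_\lambda}\,\theta_\lambda\bigr)_\lambda=\sum_j\bar s_jv_j .
\]
The observable belongs to $\cls$ when all $|\bar s_j|\le2\delta$. As $n\to\infty$, this event has probability tending to one, and $\bar s_j-m_j\to0$ in mean square.

Consider a method with budget $M$ and risk $R$. Truncate each $(1+2\delta)\widehat\theta_\lambda$ to $[-1,1]$, which cannot increase the error on these observables, and multiply it by $\sqrt{w_\lambda}$. Call the resulting vector $\widehat y$, and put $\eta=\widehat y-\sum_jm_jv_j$. All the vectors involved have norm at most two, so
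\begin{equation}\label{eq:reduction}
(1+2\delta)^2R\ge\e\|\eta\|^2-o(1)\qquad(n\to\infty).
\end{equation}

We may condition on the random numbers used by the method. It then visits at most $M$ distinct pieces. Let $s_t$ be the sign of the $t$th new piece, and let $j_t$ be the index of the set containing it. The joint density of the $m_j$ and of the observed signs is $\prod_j\varpi(m_j)\prod_t(1+s_tm_{j_t})/2$. Its logarithmic derivative in $m_j$ is
\[
S_j=\frac{\varpi'(m_j)}{\varpi(m_j)}+\sum_{t:\,j_t=j}\frac{s_t}{1+s_tm_j}.
\]
Given the $m_j$ and the earlier observations, each term of the sum is centered and has variance at most $1/(1-\delta^2)$. Each $t$ contributes to only one $S_j$, and the first terms are independent and centered. The $S_j$ are therefore pairwise orthogonal, and
\[
\sum_j\e[S_j^2]\le\frac{J\pi^2}{\delta^2}+\frac{M}{1-\delta^2}.
\]
Since $\varpi$ vanishes at $\pm\delta$, integration by parts gives $\e[\eta S_j]=v_j$. Bessel's inequality and the Cauchy--Schwarz inequality now yield
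\[
\e\|\eta\|^2\ge\sum_j\frac{\|v_j\|^2}{\e[S_j^2]}
\ge\frac{\bigl(\sum_j\|v_j\|\bigr)^2}{J\pi^2/\delta^2+M/(1-\delta^2)} .
\]
This bound depends neither on $n$ nor on the method. We insert it in~\eqref{eq:reduction}, use~\eqref{eq:cells}, and let $n\to\infty$, then $M\to\infty$, then $\delta\to0$. We obtain $\liminf MR^\star_M\ge V_\star$, which completes the proof. \qed

\section{Approximating a maximum of exponentials}
\label{app:max}

The first lemma bounds the total mass of a measure whose atoms all have small half-space depth. Its proof is a weighted form of convex hull peeling, a procedure whose relation to half-space depth is familiar in robust statistics.~\cite{donoho}

\begin{lemma}\label{lem:peeling}
Let $\mu$ be a nonnegative measure on $S\subset\varLambda$, and let $t\in[0,\infty)^S$. Suppose that for each $\lambda$ with $\mu_\lambda>0$ there is a vector $n_\lambda\in\R^d$, possibly zero, such that
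\[
\mu(H_\lambda)\le t_\lambda,\qquad H_\lambda=\{\zeta\in S:(\zeta-\lambda)\cdot n_\lambda\ge0\}.
\]
Then $\mu(S)\le\Top(t)$.
\end{lemma}

\begin{proof}
We remove the mass in continuous time. At each instant, mass is removed at unit rate from every vertex of the convex hull of the points that still carry mass. The set of these vertices changes only when a point is exhausted, so the process ends after finitely many stages.

A linear function attains its maximum over a finite set at a vertex of the convex hull. As long as $\lambda$ carries mass, $H_\lambda$ therefore contains a current vertex, and the mass of $H_\lambda$ decreases at rate at least one. It follows that $\lambda$ can carry mass at time $\tau$ only if $\tau<t_\lambda$. The current vertices are also in convex position, so there are at most $\nu$ of them. Integrating the rate of removal gives
\[
\mu(S)\le\int_0^\infty\min\bigl(\nu,\ \#\{\lambda:t_\lambda>\tau\}\bigr)\,d\tau=\Top(t). \qedhere
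\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Fix a closed ball $B\subset\R^d$. For $c\in[0,1]^S$, define
\[
\Phi_\lambda(c)=\min_{y\in B}\ \sum_{\zeta\in S}c_\zeta\,\frac{h_\zeta(y)}{h_\lambda(y)} .
\]
Each $\Phi_\lambda$ is continuous and satisfies $\Phi_\lambda(c)\ge c_\lambda$. The map with components $\max\{0,\ c_\lambda+1-\Phi_\lambda(c)\}$ therefore sends $[0,1]^S$ continuously into itself. By Brouwer's theorem it has a fixed point $c$. At this point,
\[
\Phi_\lambda(c)\ge1\ \text{ for all }\lambda,\qquad\Phi_\lambda(c)=1\ \text{ whenever }c_\lambda>0 .
\]
The first property is the left inequality of~\eqref{eq:max} on $B$.

For the right inequality, fix $x\in\R^d$ and put $\mu_\lambda=c_\lambda h_\lambda(x)$. If $c_\lambda>0$, let $y_\lambda$ attain the minimum in $\Phi_\lambda(c)$, and define $H_\lambda$ with $n_\lambda=y_\lambda-x$. For $\zeta\in H_\lambda$,
\[
\frac{h_\zeta(x)}{h_\lambda(x)}
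=\frac{h_\zeta(y_\lambda)}{h_\lambda(y_\lambda)}\,e^{-(\zeta-\lambda)\cdot(y_\lambda-x)}
\le\frac{h_\zeta(y_\lambda)}{h_\lambda(y_\lambda)} .
\]
Multiplying by $c_\zeta$ and summing over $H_\lambda$ gives $\mu(H_\lambda)\le h_\lambda(x)\Phi_\lambda(c)=h_\lambda(x)$. Lemma~\ref{lem:peeling}, with $t_\lambda=h_\lambda(x)$, yields the right inequality of~\eqref{eq:max}.

Finally, let $B$ increase to $\R^d$ along a sequence of balls. Any limit point of the corresponding vectors $c\in[0,1]^S$ satisfies both inequalities everywhere.
\end{proof}

\end{document}
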